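# sVASSO: Near-Optimal Adversaries for Sharpness-Aware Minimization at the Cost of SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness-aware minimization (SAM) is meant to minimize the worst loss in a small ball around the model. Its adversary is built from minibatches, and may be 'friendly' to the data as a whole. This work determines, up to absolute constants, the least friendliness attainable from $K$ minibatches in dimension $n$ when gradient noise dominates. The first-order part of the worst-case loss is reachable with a dimension-free $K$, the curvature part needs $K\gtrsim\log n$, and anything beyond needs $K\gtrsim n$. The last barrier also holds for SAM's minimax problem itself, even with strongly convex losses. SAM, variance suppression (VASSO), and even ascent along the exact gradient can all miss the curvature part. A *signed* form of variance suppression (sVASSO) recovers it, and meets the limit up to logarithms near stationary points when $K\le n$. It works during nonconvex training, at any batch size, without an eigengap, and with one stochastic gradient per iteration.

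## 1 Introduction

An overparameterized network can fit its training data in many ways, and flatness of the loss is a popular criterion for choosing among them. SAM [1] turns this criterion into a minimax problem, where an *adversary* perturbs the weights within radius $\rho$ and the model minimizes the perturbed loss.

Li, Zhang and Giannakis [2], building on [3], pointed out that SAM's adversary is tailored to one minibatch and can be harmless to the others. They named this the *friendly adversary*. Their remedy, VASSO, averages past gradients, which provably stabilizes the linearized inner problem. Three questions remain. Does this stability bring the adversary close to the true worst case? How close can any adversary get from minibatches? And how much computation does that take?

The present work answers all three. Its contributions are as follows.

❖ **Stability does not remove friendliness.** On a quadratic in dimension $n$, VASSO captures only an $O(1/n)$ fraction of the curvature term, for every averaging weight. Ascent along the exact gradient can fail likewise (Theorem 1).

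❖ **The limit for all adversaries.** The minimax friendliness is determined up to absolute constants (Theorem 2). Its lower bound extends to SAM's objective, which cannot be learned beyond order $\rho^3$ from a dimension-free number of samples (Theorem 3).

❖ **The limit is met at no extra cost.** sVASSO uses a single stochastic gradient to update both players. It matches the limit up to logarithms near stationary points (Theorem 4). It also solves convex minimax problems to the best dimension-free accuracy, again up to logarithms, and drives global sharpness to approximate stationarity on nonconvex ones (Corollary 1 and Theorem 5).

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, $H(x)=\nabla^2f(x)$, and $\lambda(x)=\lambda_{\max}(H(x))$. A bar denotes the average $\overline X=\frac1T\sum_{t<T}\mathbb E X_t$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between lines, and $\tilde O$ hides logarithms.

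## 2 The known, the metric, and the challenge

This section recalls SAM and VASSO, quantifies friendliness, and shows that a stable adversary can remain friendly.

### 2.1 The known

Let $f(x)=\mathbb E f_{\mathcal B}(x)$ for $x\in\mathbb R^n$, with minibatches $\mathcal B$ drawn independently. SAM targets

$$\min_x F(x),\qquad F(x):=\max_{\|\epsilon\|\le\rho}f(x+\epsilon).\tag{1}$$

The *global sharpness* is $S(x):=F(x)-f(x)$. With $g_t=\nabla f_{\mathcal B_t}$, $d_{-1}=0$ and $\theta\in(0,1]$, VASSO iterates

$$d_t=(1-\theta)d_{t-1}+\theta g_t(x_t),\qquad \epsilon_t=\rho\frac{d_t}{\|d_t\|},\qquad x_{t+1}=x_t-\eta g_t(x_t+\epsilon_t).\tag{2}$$

SAM is the case $\theta=1$. The first three assumptions below are those of [2]. The fourth concerns only the mean loss.

**Assumption 1 (lower bounded loss).** $f\ge f^*>-\infty$.

**Assumption 2 (smoothness).** Every $\nabla f_{\mathcal B}$ is $L$-Lipschitz.

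**Assumption 3 (bounded variance).** $\mathbb E\nabla f_{\mathcal B}(x)=\nabla f(x)$ and $\mathbb E\|\nabla f_{\mathcal B}(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

**Assumption 4 (smooth curvature).** $H$ is $M$-Lipschitz.

### 2.2 The metric

In [2], a slope $d$ is $\delta$-stable if $\rho\,\mathbb E\big|\|d\|-\|\nabla f(x)\|\big|\le\delta$. This compares two linearizations. The next definition compares the adversary with the maximum in (1).

**Definition 1 (friendliness).** For $\|\epsilon\|\le\rho$, let $\varphi(x,\epsilon):=F(x)-f(x+\epsilon)\ge0$. Along a run, $\varphi_t:=\varphi(x_t,\epsilon_t)$.

At a minimizer, $S(x)=\rho^2\lambda(x)/2+O(M\rho^3)$. The sharpness of competing minima thus differs at order $\rho^2$, and friendliness should be judged on this scale.

### 2.3 The challenge: stable yet friendly

**Theorem 1 (Stability does not remove friendliness).** *Let $n\ge4$, $x_0\ne0$, $0<\eta\le1/(4\lambda_1)$, and*

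$$f_{\mathcal B}(x)=\tfrac12x^\top\mathrm{diag}(\lambda_1,\lambda_2,\dots,\lambda_2)\,x+\langle\xi_{\mathcal B},x\rangle,\qquad\xi_{\mathcal B}\sim\mathcal N(0,\sigma^2I/n).$$

*(i) If $\lambda_2=0$ and $\rho\le\sigma/(8\lambda_1)$, then for every $\theta\in(0,1]$, iteration (2) satisfies*

$$\liminf_{T\to\infty}\overline\varphi\ \ge\ \frac{\lambda_1\rho^2}2\Big(1-\frac{80}n\Big).$$

*(ii) If $0<\lambda_2<\lambda_1$, $\rho\le\sigma\lambda_2/(4\lambda_1^2)$, and $d_t$ is replaced by $\nabla f(x_t)$, then*

$$\liminf_{T\to\infty}\overline\varphi\ \ge\ \frac{(\lambda_1-\lambda_2)\rho^2}2\Big(1-\frac{8\sigma}{n\rho\lambda_2}\Big)-\eta\sigma^2.$$

In part (i), no amount of averaging helps. The slope in part (ii) is $0$-stable, so improving $\delta$-stability cannot be enough either. Noise in the *descent* step scatters $x_t$, and with it the direction of the exact gradient.

## 3 The limits of any adversary

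Fix a model $x$. A *$K$-batch adversary* observes $K$ independent minibatch losses on the whole ball of radius $\rho$ around $x$, and returns a perturbation $\epsilon$. It may use randomness and unlimited computation. Define

$$\Phi^*(K):=\inf_{\text{adversaries}}\ \sup_{\text{problems}}\ \mathbb E\,\varphi(x,\epsilon),$$

where the problems satisfy Assumptions 1–4. The regime of interest is $\sigma\ge L\rho$, where the noise exceeds the variation of the gradient over the ball.

**Theorem 2 (Minimax friendliness).** *For $n\ge2$, $K\ge1$ and $\sigma\ge L\rho$, it holds up to absolute constants that*

$$\boxed{\ \Phi^*(K)\asymp\frac{\rho\sigma}{\sqrt K}+\min\Big\{L\rho^2,\ \ M\rho^3+L\rho^2\sqrt{\tfrac{\log n}K},\ \ L\rho^2\sqrt{\tfrac nK}\Big\}.\ }\tag{3}$$

The three entries of the minimum are attained by maximizing a linear model, a quadratic model, and the empirical loss, respectively.

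**What can be reached.** Suppose $K\le n$, as is typical for large models. Without Assumption 4, that is, for $M=\infty$, an averaged gradient is already optimal. This supports the idea behind VASSO under the assumptions of [2]. When $M\rho\ll L$, the curvature term also becomes reachable, at $K\asymp\sigma^2/(L\rho)^2+\log n$. Friendliness of order $M\rho^3$ then persists until $K\gtrsim n\,(L/M\rho)^2$.

One might hope to solve (1) without ever finding a good adversary. The same barrier prevents this.

**Theorem 3 (The minimax problem is not dimension-free).** *Let $\sigma\ge L\rho$, and let $n$ exceed an absolute constant. Consider any algorithm that observes $T$ minibatch losses on all of $\mathbb R^n$ and returns $\hat x$. There is a problem satisfying Assumptions 1–4, with every $f_{\mathcal B}$ being $L/4$-strongly convex, on which*

$$\mathbb EF(\hat x)-\min F\ \ge\ c\,\min\big\{L\rho^2,\ M\rho^3,\ L\rho^2\sqrt{n/T}\big\}.$$

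For such losses, SGD minimizes $f$ at a dimension-free rate. Minimizing $F$ is therefore statistically harder. Both theorems concern sampled access to $f$, as when $f$ is the population loss.

## 4 Signed variance suppression

The quadratic model behind Theorem 2 requires full Hessians and a frozen $x$. This section removes both requirements.

### 4.1 Design and friendliness analysis

The descent gradient already contains the curvature information that (2) lacks. For a unit vector $u$ and a uniformly random sign $s$, the gradient $h=g_t(x+s\rho u)$ satisfies

$$\mathbb E[h]=\nabla f(x)+O(M\rho^2),\qquad\mathbb E[s\,h]=\rho H(x)u+O(M\rho^2).$$

Hence $h$ can train the model while $sh$ trains the adversary. Averaging the signed gradients cancels both $\nabla f(x)$ and the noise, and leaves a power iteration on the Hessian of the mean loss.

**Algorithm 1 (sVASSO).** For $t=0,\dots,T-1$:

1. If $K$ divides $t$, draw $u_t$ uniformly from the unit sphere.
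2. Draw a minibatch $\mathcal B_t$ and a sign $s_t\in\{\pm1\}$, and set $\epsilon_t=s_t\rho u_t$.
3. Compute $h_t=g_t(x_t+\epsilon_t)$ and update $x_{t+1}=x_t-\eta h_t$.
4. Update the adversary by

$$\boxed{\ d_t=u_t+\alpha\,\frac{s_th_t}{\max\{\Lambda,\|h_t\|\}},\qquad u_{t+1}=\frac{d_t}{\|d_t\|}.\ }$$

Given $\eta\le1/L$, let $T$ be a multiple of $K$ and set

$$K=\Big\lfloor\frac1{\eta L}\Big\rfloor,\qquad\iota=\log(2nK),\qquad\alpha=\frac{c_*}\iota,\qquad\Lambda=(\sigma+L\rho)\sqrt K+M\rho^2K,\tag{4}$$

where $c_*$ is a small absolute constant. One idle coordinate, on which no loss depends, is appended to $x$ and counted in $n$. This changes neither $F$ nor the assumptions, and ensures $\lambda(x)\ge0$. Finally, define

$$\omega^2:=\frac{2(f(x_0)-f^*)}{\eta T}+\eta L(\sigma+L\rho)^2+M^2\rho^4.$$

For $\rho=0$, this is the usual bound on the mean squared gradient of SGD.

**Theorem 4 (An unfriendly adversary from one gradient).** *Under Assumptions 1–4, from any $x_0$ and for any $\rho>0$, Algorithm 1 with parameters (4) guarantees*

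$$\overline{\|\nabla f(x)\|^2}\le\omega^2\qquad\text{and}\qquad\overline\varphi\le C\iota^2\rho\,\omega.$$

*In particular, $\eta=\eta_0/\sqrt T$ and $\rho\le1$ give $\overline\varphi=\tilde O(\rho T^{-1/4}+M\rho^3)$.*

The quadratics of Theorem 1 have $M=0$. There, the long-run friendliness of sVASSO vanishes as $\eta\to0$, whereas that of VASSO does not.

### 4.2 Additional perspectives of sVASSO

**Optimality.** Freeze $x$, run $K$ steps, and return $\epsilon_t$ for a uniformly random $t$. This is a $K$-batch adversary, and Appendix A.4 shows that

$$\mathbb E\varphi\le C\iota^2\Big(\frac{\rho(\sigma+L\rho)}{\sqrt K}+M\rho^3\Big)+C\rho\|\nabla f(x)\|.\tag{5}$$

The hard instances of Theorem 2 have $\|\nabla f(x)\|\le\sigma/\sqrt K$, the level that SGD guarantees with stepsize $1/(LK)$. At such points, (5) matches (3) within a factor $C\iota^2$ whenever $K\le n$ and $M\rho\le L\le\sigma/\rho$. One gradient per minibatch is then nearly as useful as the entire minibatch loss.

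**Why the dimension enters only through a logarithm.** The initial overlap of $u_t$ with a top eigenvector is about $n^{-1/2}$, which additive noise can overwhelm. The proof instead compares two runs whose starting points differ only along that eigenvector. Their shared noise largely cancels, so their difference grows at the top rate. At least one run must therefore grow at that rate too.

**Cost.** Each iteration takes one backpropagation and $O(n)$ further operations. The only additional state is $u_t$.

## 5 sVASSO reduces global sharpness without extra gradients

The efficient variant of VASSO in [2] saves computation by often skipping the adversary. sVASSO applies its adversary at every step at the cost of SGD. This section shows what the model gains.

**Corollary 1 (Convex losses).** *If $f$ is also convex, then $\hat x=\frac1T\sum_{t<T}x_t$ satisfies, for every $y$,*

$$\mathbb EF(\hat x)-F(y)\le\frac{\|x_0-y\|^2}{2\eta T}+\eta(\sigma^2+L^2\rho^2+\omega^2)+C\iota^2\rho\,\omega.$$

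With $\eta=\eta_0/\sqrt T$ and $M>0$, the bound becomes $\tilde O(M\rho^3)$ after a dimension-free number of iterations. By Theorem 3, no algorithm improves on this accuracy by more than logarithms when $T\le n$ and $M\rho\le L\le\sigma/\rho$.

For nonconvex losses, the goal is stationarity of the sharpness. Let $\Gamma=\{x:\nabla f(x)=0\}$.

**Assumption 5 (regular valleys).** $\nabla^3f$ is $N$-Lipschitz with $N>0$, and there are $\mu,g_0>0$ such that $\mathrm{dist}(x,\Gamma)\le\|\nabla f(x)\|/\mu$ whenever $\|\nabla f(x)\|\le g_0$.

This error bound follows from the Polyak–Łojasiewicz (PL) inequality [4], but it also allows saddles and valleys of different heights. With $\ell=N+M^2/\mu$, define the *sharpness gap*

$$\mathcal G(x):=S(x)-\min_{y\in\mathbb R^n}\Big\{S(y)+\frac{\ell\rho^2}4\|y-x\|^2\Big\}\ \ge0.$$

The penalty has the same scale as $S$. If $\lambda$ decreases at a positive rate along a curve in $\Gamma$ starting at $p$, then $\mathcal G(p)$ has order $\rho^2$ as $\rho\to0$.

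**Theorem 5 (Stationarity of global sharpness).** *Under Assumptions 1–5 and $\rho\le\min\{1,g_0/L\}$, Algorithm 1 with parameters (4) guarantees*

$$\overline{\mathcal G(x)}\le C'\Big(\iota^2\rho\,\omega+\omega^2+\rho^3+\frac1{\eta T}\Big),$$

*where $C'$ depends only on $L,M,N,\mu,g_0$.*

Take $\eta\asymp T^{-1/2}$ and $\rho\asymp T^{-1/8}$. Then $\overline{\|\nabla f(x)\|^2}=O(T^{-1/2})$, as for SGD. In addition, both $\overline\varphi/\rho^2$ and $\overline{\mathcal G(x)}/\rho^2$ are $\tilde O(T^{-1/8})$. Under the PL inequality, the same rate holds with $F$ in place of $S$, since this raises the gap by at most $f(x)-\inf f$.

## 6 Other related works

**What SAM minimizes.** Full-batch SAM can reduce the top Hessian eigenvalue [5, 6]. The general result in [6] assumes an eigengap, and the same work shows that batch size one reduces the trace instead. Poor alignment of SAM's perturbation with the top eigenvector was observed in [7], which adds periodic power iterations to SAM's two gradients. Methods without extra gradients include [8, 9]; they do not bound the error in the inner maximization of (1).

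**Lower bounds.** The random signs on a packing used in Theorems 2 and 3 adapt the constructions of [10, 11], where uniform convergence fails although the problem stays learnable. Here they make $F$ hard for every algorithm. The work [12] studies a different quantity, the ordinary population risk of empirically flat minima.

**Origins of the techniques.** Step 4 is a form of Oja's rule [13]. Gradient-based versions appear in [14, 15], which use gradient differences on the same data at a frozen point. Random signs come from one-measurement stochastic approximation [16], and symmetric perturbations are used to reduce the Hessian trace in [17, 18]. Sharing one backpropagation between two players is the idea of [19]. Coupling two runs comes from saddle-escape analyses [20, 21], and the envelope argument for Theorem 5 follows [22].

## 7 Concluding remarks

Friendliness has an avoidable part and an unavoidable one. Linearized adversaries can lose the whole curvature term, and signed averaging recovers it at the cost of SGD. The third-order term is out of reach until the number of minibatches is comparable to the dimension.

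These results concern the objective (1), and no experiments are reported. They do not imply better test accuracy, for which other aspects of SAM are known to matter [23, 24]. The rates in $T$ are not claimed to be optimal.

## Appendix A: Missing proofs

### A.1 Useful lemmas

**Lemma 1 (Fano).** *Let $J$ be uniform on a finite set $\mathcal V$. A sample consists of independent signs $(\zeta_v)_{v\in\mathcal V}$, where $\mathbb E\zeta_J=\beta$ and all other means are zero. Suppose each possible output is correct for at most $k\le|\mathcal V|/16$ values of $J$. If $K\beta^2\le\frac14\log(|\mathcal V|/k)$, then any output computed from $K$ samples is correct with probability at most $1/2$.*

*Proof.* The KL divergence of the data from unbiased signs is at most $K\beta^2$. With unbiased signs, the output is correct with probability at most $k/|\mathcal V|$. By data processing, the true probability $p$ satisfies $p\log(|\mathcal V|/k)-\log2\le K\beta^2$. ∎

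**Lemma 2.** *Let $X_0=0$ and $X_{t+1}=AX_t+Z_t$, where $\|A\|\le1$. Suppose $\mathbb E_tZ_t=0$, $\|Z_t\|\le b$ and $\mathbb E_t\|Z_t\|^2\le b^2/K$, with $\mathbb E_t$ conditioning on the past. Then $\mathbb P(\max_{t\le K}\|X_t\|\ge a)\le8e^{-a/b}$.*

*Proof.* As in [25], use $\psi(y)=\cosh(\|y\|/b)$. It satisfies $\nabla^2\psi\preceq b^{-2}\psi I$, and $\psi(y+z)\le e\,\psi(y)$ for $\|z\|\le b$. Taylor's formula at $AX_t$ gives $\mathbb E_t\psi(X_{t+1})\le(1+\frac e{2K})\psi(X_t)$. The maximal inequality for nonnegative supermartingales bounds the probability by $e^{e/2}/\cosh(a/b)$. ∎

**Lemma 3.** *In Algorithm 1, let $m_t=\mathbb E[h_t\mid x_t,u_t]$. Then*

$$\|m_t-\nabla f(x_t)\|\le M\rho^2/2,\qquad\mathbb E_t\|h_t-m_t\|^2\le\sigma^2+L^2\rho^2.$$

*Moreover, $\overline{\|\nabla f(x)\|^2}\le\omega^2$ and $\overline{\|h\|^2}\le\sigma^2+2L^2\rho^2+2\omega^2$.*

*Proof.* The first two bounds follow from $m_t=\frac12[\nabla f(x_t+\rho u_t)+\nabla f(x_t-\rho u_t)]$. Smoothness and $\eta L\le1$ then give

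$$\mathbb E_tf(x_{t+1})\le f(x_t)-\frac\eta2\|\nabla f(x_t)\|^2+\frac\eta2\|m_t-\nabla f(x_t)\|^2+\frac{L\eta^2}2(\sigma^2+L^2\rho^2).$$

Summing proves the third bound. The fourth follows from $\mathbb E_t\|h_t\|^2\le\sigma^2+(\|\nabla f(x_t)\|+L\rho)^2$. ∎

### A.2 Proof of Theorem 1

Let $X_t$, $\rho c_t$ and $\xi_t$ be the first coordinates of $x_t$, $\epsilon_t$ and the noise. By Chebyshev's inequality, $\mathbb P(\chi^2_{n-1}<n/4)\le8/n$.

**Part (i).** Here $\varphi_t\ge\frac12\lambda_1\rho^2(1-c_t^2)$, so it suffices to bound $\overline{c^2}$. Write $d_t=(z_t,d_t^\perp)$ and $R_t=\|d_t^\perp\|$. Set $\beta=1-\theta$, $a=\beta(1-\eta\lambda_1)$, $q=\theta\eta\lambda_1$, and

$$p_t=\theta\lambda_1X_{t+1}+\eta\lambda_1\beta z_t,\qquad W(z,R)=\sqrt{z^2+R^2}-R,\qquad U=\tfrac12z^2+\lambda_1\rho W.$$

With $\psi_t=\partial_zU(z_t,R_t)=z_t+\lambda_1\rho c_t$, iteration (2) becomes

$$z_{t+1}=az_t+p_t+\theta\xi_{t+1},\qquad p_{t+1}=p_t-q\psi_{t+1}.$$

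Since $U$ is convex in $z$, the energy $E_t=p_t^2/(2q)+U(z_t,R_t)$ satisfies

$$E_{t+1}\le\frac{p_t^2}{2q}+U(az_t,R_{t+1})+\theta\xi_{t+1}\psi_{t+1}+\frac q2\psi_{t+1}^2.\tag{6}$$

Put $r=\sqrt{z^2+R^2}$. The function $y\mapsto W(z,\|y\|)$ on $\mathbb R^{n-1}$ is superharmonic, because its Laplacian is

$$\frac{z^2}{r^3}-\frac{(n-2)z^2}{rR(r+R)}\le0.$$

As $d^\perp_{t+1}$ equals $\beta d_t^\perp$ plus isotropic Gaussian noise, this gives $\mathbb E_tW(\beta z_t,R_{t+1})\le\beta W(z_t,R_t)$. Convexity in $z$ then yields $\mathbb E_tU(az_t,R_{t+1})\le aU(z_t,R_t)$. Gaussian integration by parts and $\partial_z^2W\le1/R$ give

$$\mathbb E[\theta\xi_{t+1}\psi_{t+1}]\le\frac{\theta^2\sigma^2}n\big(1+\lambda_1\rho\,\mathbb ER_{t+1}^{-1}\big).$$

Let $R_*^2=\sigma^2\theta/(2-\theta)$. Then $R_t^2$ is a multiple of $\chi^2_{n-1}$, with factor tending to $R_*^2/n$. Hence $\mathbb ER_t^{-1}\le2/R_*+o(1)$ and $\mathbb P(R_t<R_*/2)\le8/n+o(1)$.

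Average (6) over $t$ and divide by $1-a\ge\max\{\theta,\eta\lambda_1\}$. Using $\psi^2/2\le z^2+\lambda_1^2\rho^2c^2$ and $q/(1-a)\le\min\{1/4,\theta\}$, we get

$$\overline{z^2/4+\lambda_1\rho W}\le\frac{\theta\sigma^2}n\Big(1+\frac{2\lambda_1\rho}{R_*}\Big)+\theta\lambda_1^2\rho^2\,\overline{c^2}+o(1).$$

Set $Z=R_*^2/16+\lambda_1\rho R_*/4$. Since $\theta\sigma^2\le2R_*^2$ and $\theta\sigma\le R_*$, the right side is at most $32Z/n+Z\overline{c^2}/2+o(1)$.

When $R\ge R_*/2$, we have $z^2\ge c^2R_*^2/4$ and $W=z^2/(r+R)\ge c^2R_*/4$. The left side is thus at least $Z(\overline{c^2}-8/n)-o(1)$. Therefore $\overline{c^2}\le80/n+o(1)$.

**Part (ii).** Let $r_t=\|\nabla f(x_t)\|$, so that $X_t=r_tc_t/\lambda_1$ and

$$\varphi_t\ge\tfrac12(\lambda_1-\lambda_2)\rho^2(1-c_t^2)-\rho r_t.$$

Expanding the square gives $\mathbb E_t\|x_{t+1}\|^2\le\|x_t\|^2-2\eta\rho r_t+2\eta^2\sigma^2$. Hence $\rho\overline r\le\eta\sigma^2+o(1)$. Similarly,

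$$\mathbb E_tX_{t+1}^2\le X_t^2-\eta c_t^2Q(r_t)+\eta^2\sigma^2/n,\qquad Q(r)=(r+\rho\lambda_1)(r/\lambda_1-\eta\rho\lambda_1).$$

Put $r_*=\eta\sigma\lambda_2/2$, so that $\eta\rho\lambda_1^2\le r_*/2$. Then $Q\ge-\rho r_*/2$ for all $r\ge0$, and $Q\ge\rho r_*/2$ for $r\ge r_*$.

A ball has the largest Gaussian measure when it is centered at the mean. The latest noise vector therefore gives $\mathbb P(r_t<r_*)\le8/n$ for $t\ge1$. Consequently,

$$\overline{c^2}\le\frac{16}n+\frac{2\eta\sigma^2}{n\rho r_*}+o(1)\le\frac{8\sigma}{n\rho\lambda_2}+o(1).\qquad∎$$

### A.3 Proofs of Theorems 2 and 3

Take $x=0$.

**Upper bound.** If a model approximates $f(\epsilon)-f(0)$ within $e$ on the ball, its maximizer has $\varphi\le2e$. Let $\hat g$ be the average of the $K$ gradients at $0$, so that $\rho\,\mathbb E\|\hat g-\nabla f(0)\|\le\rho\sigma/\sqrt K$. Each model below has linear term $\langle\hat g,\epsilon\rangle$, and we bound its remaining error.

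*Linear model.* The remaining error is at most $L\rho^2/2$.

*Quadratic model.* Let $\hat H_{\mathcal B}$ be the average over the ball of $\nabla^2f_{\mathcal B}$, which exists almost everywhere. Then $\|\hat H_{\mathcal B}\|\le L$. By the divergence theorem, $\mathbb E\hat H_{\mathcal B}$ is the average of $H$ over the ball, and so lies within $M\rho$ of $H(0)$.

The mean of $K$ independent symmetric matrices of norm at most $L$ has expected deviation at most $CL\sqrt{\log n/K}$, by symmetrization and the matrix Khintchine inequality [26]. The expected remaining error is thus at most $CM\rho^3+CL\rho^2\sqrt{\log n/K}$.

*Empirical loss.* The remainder $f_{\mathcal B}(\epsilon)-f_{\mathcal B}(0)-\langle\nabla f_{\mathcal B}(0),\epsilon\rangle$ vanishes at $0$ and is $L\rho$-Lipschitz on the ball. Its centered sample mean has sub-Gaussian increments of scale $L\rho\|\epsilon-\epsilon'\|/\sqrt K$. Dudley's inequality [26] bounds the expected supremum of its absolute value by

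$$\frac{CL\rho}{\sqrt K}\int_0^\rho\sqrt{n\log(3\rho/t)}\,dt\le CL\rho^2\sqrt{n/K}.$$

Choosing the best of the three models proves the upper bound.

**Lower bound, first order.** Let $f_{\mathcal B}(x)=\frac L4\|x\|^2+\sigma\zeta x_1$, where the sign $\zeta$ has mean $\pm\beta$ and $\beta=1/(2\sqrt K)$. For any $\epsilon$, the two values of $\varphi$ sum to at least $2\rho\sigma\beta$. By Pinsker's inequality, each law of the data is within total variation $\sqrt{K\beta^2/2}$ of unbiased signs. The two laws are thus within $1/\sqrt2$ of each other, and $\Phi^*\ge c\rho\sigma/\sqrt K$.

Since $\sigma\ge L\rho$, this settles Theorem 2 for bounded $n$. From here on, $n$ is large and $a=c_0L$, where $c_0\le1/100$ is a small absolute constant.

**Second order.** Apply Lemma 1 with $\mathcal V=\{1,\dots,n\}$. Fix a smooth $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$, and let

$$f_{\mathcal B}(x)=\frac L4\|x\|^2+a\beta x_J^2+a\,\chi\Big(\frac{\|x\|^2}{\rho^2}\Big)\Big(\sum_i\zeta_ix_i^2-\beta x_J^2\Big).$$

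The last term has mean zero, gradient at most $Ca\rho$, and Hessian at most $Ca$. The assumptions therefore hold, even with $M=0$. On the ball, $f_{\mathcal B}$ depends only on $\zeta$, and $\varphi\ge a\beta(\rho^2-\epsilon_J^2)$.

Call $\epsilon$ correct if $\epsilon_J^2>\rho^2/2$, so that $k=1$. Taking $\beta=\min\{1,\frac12\sqrt{\log n/K}\}$ gives $\Phi^*\ge a\beta\rho^2/4$.

**Third order.** Let $\mathcal V$ consist of $e^{cn}$ unit vectors with pairwise inner products at most $1/128$; random vectors have this property with positive probability. With $b(y)=(1-4\|y\|^2)_+^4$, let

$$f_{\mathcal B}(x)=\frac L4\|x\|^2+a\rho^2\sum_{v\in\mathcal V}\zeta_v\,b(x/\rho-v),\qquad\beta=\min\Big\{1,\frac{M\rho}L,c'\sqrt{\frac nK}\Big\},$$

where $c'$ is small enough for Lemma 1 with $k=128$. The bumps have disjoint supports, so the second term has gradient at most $Ca\rho$ and Hessian at most $Ca\le L/4$. The mean loss is

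$$f(x)=\frac L4\|x\|^2+\kappa\,b(x/\rho-J),\qquad\kappa=a\beta\rho^2,$$

and its Hessian is Lipschitz with constant $Ca\beta/\rho\le M$. Thus all assumptions hold, and each $f_{\mathcal B}$ is $L/4$-strongly convex.

Unless $\epsilon$ lies in the bump of $J$, we have $\varphi\ge\kappa$. Lemma 1 gives $\Phi^*\ge\kappa/2$. The three lower bounds together prove Theorem 2.

**The minimax problem.** Keep the last instance with $K=T$. Each $f_{\mathcal B}$ is determined by $\zeta$ on all of $\mathbb R^n$. Put $F_0=L\rho^2/4$ and $\tau=\kappa/(L\rho)\le c_0\rho$. For $\|\epsilon\|\le\rho$,

$$\frac L4\|\epsilon-\tau J\|^2\le F_0-\frac\kappa{2\rho}\langle J,\epsilon\rangle+\frac{c_0\kappa}4.$$

If $\epsilon-\tau J$ lies in the bump of $J$, then $\langle J,\epsilon\rangle\ge\rho/2$. Whether or not it does, the loss there is at most $F_0+(3+c_0)\kappa/4$. This bounds $F(-\tau J)$, and hence $\min F$.

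Call $x$ correct if $\langle x,J\rangle<-\|x\|/8$, and suppose $x$ is incorrect. If $\|x\|\ge2\tau$, then $F(x)\ge\frac L4(\rho+\|x\|)^2\ge F_0+\kappa$. Otherwise,

$$F(x)\ge f(x+\rho J)\ge F_0-\kappa/8+\kappa(1-64c_0^2).$$

In both cases $F(x)-\min F\ge\kappa/10$.

If $x$ is correct for $k$ vectors, their sum has norm at least $k/8$ and squared norm at most $k+k^2/128$. Thus $k\le128$, and Lemma 1 gives an expected error of at least $\kappa/20$. ∎

### A.4 Proof of Theorem 4

Consider first one block of $K$ steps, indexed from $0$ and conditioned on $x_0$. The next lemma uses only $\eta LK\le1$, so it also covers $\eta=0$.

**Lemma 4.** *Suppose $\|\nabla f(x_0)\|\le L\rho$. Let $H_0=H(x_0)$, $\lambda_0=\lambda(x_0)$ and $\delta_t=\lambda_0-u_t^\top H_0u_t$. Say that the run exits if $\|x_t-x_0\|>\rho$ for some $t<K$, and let $\pi$ be the probability of this event. Then*

$$\frac1K\sum_{t<K}\mathbb E\delta_t\le\frac{C\iota^2\Lambda}{\rho K}+CL\sqrt\pi.$$

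*Proof.* Put $\gamma=\alpha\rho/\Lambda$. By (4), $\gamma L\le\alpha/\sqrt K$ and $\gamma M\rho\le\alpha/K$.

**One-step bounds.** For $\|x-x_0\|\le\rho$ and a unit vector $u$, define

$$h=\nabla f_{\mathcal B}(x+s\rho u),\qquad Y=\frac{\alpha sh}{\max\{\Lambda,\|h\|\}},\qquad E=\mathbb EY-\gamma H_0u.$$

Primes denote the same quantities at another such pair $(x',u')$, with the same $\mathcal B$ and $s$. With $\tau=\|u-u'\|+\|x-x'\|/\rho$, we claim

$$\|Y\|\le\alpha,\qquad\mathbb E\|Y\|^2\le9\alpha^2/K,\qquad\|E\|\le C\alpha/K,\tag{7}$$

$$\|Y-Y'\|\le\alpha\tau/\sqrt K,\qquad\|E-E'\|\le C\alpha\tau/K.\tag{8}$$

Indeed, $\mathbb E\|h\|^2\le\sigma^2+9L^2\rho^2\le9\Lambda^2/K$ and $\|h-h'\|\le L\rho\tau\le\Lambda\tau/\sqrt K$. Clipping is nonexpansive, so the bounds on $Y$ follow.

Without clipping, $E$ would equal $\gamma[G(x+\rho u)-G(x-\rho u)]/(2\rho)$, where $G(y)=\nabla f(y)-H_0y$. Within distance $2\rho$ of $x_0$, the map $G$ is $2M\rho$-Lipschitz. This contributes at most $2\alpha/K$ to $\|E\|$ and $2\alpha\tau/K$ to $\|E-E'\|$.

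Clipping subtracts $\alpha sQ(h/\Lambda)$, where $Q(y)=y-y/\max\{1,\|y\|\}$. This map is $1$-Lipschitz, vanishes on the unit ball, and satisfies $\|Q(y)\|\le\|y\|^2$. Since $\mathbb P(\|h\|>\Lambda)\le9/K$, it contributes at most $9\alpha/K$ and $18\alpha\tau/K$, respectively. This proves (7) and (8).

**Growth certifies curvature.** Generate $u_t=w_t/\|w_t\|$ from

$$w_0\sim\mathcal N(0,I),\qquad w_{t+1}=\frac{w_t+\|w_t\|Y_t}{1+\gamma\lambda_0}.$$

With $a_t=\langle u_t,Y_t\rangle+\|Y_t\|^2/2$, we have

$$\log\frac{\|w_{t+1}\|}{\|w_t\|}\le a_t-\gamma\lambda_0+\frac{\alpha^2}K.$$

Before an exit, (7) gives $\mathbb E_ta_t\le\gamma(\lambda_0-\delta_t)+C\alpha/K$. It also shows that $a_t-\mathbb E_ta_t$ satisfies Lemma 2 with $A=1$ and $b=C\alpha$.

Set these increments to zero after an exit, and apply Lemma 2 from each starting index. For small $c_*$, outside an event of probability $8Ke^{-1/(C\alpha)}\le1/K$, either the run exits or

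$$\log\frac{\|w_t\|}{\|w_k\|}\le1-\gamma\sum_{j=k}^{t-1}\delta_j\qquad\text{for all }0\le k\le t\le K.\tag{9}$$

It remains to show that $\|w_K\|$ is rarely small.

**Two runs stay apart.** Let $v$ be a unit top eigenvector of $H_0$. Start a primed run from $x_0$ with the same minibatches, signs and $w_0$, except that $\langle v,w_0\rangle$ is redrawn independently. Condition on both initial vectors, and set $D_t=w_t-w_t'$ and $d=\|D_0\|$.

Let $\nu$ be the first time $t$ at which one of these conditions fails:

- (a) $x_t$ and $x_t'$ are within $\rho$ of $x_0$;
- (b) $\|w_t'\|\le e\|w_k'\|$ for all $k\le t$;
- (c) $\|D_t\|\le2d$.

For $k\le t<\min\{\nu,K\}$, conditions (b) and (c) give

$$\|u_k-u_k'\|\le\frac{2\|D_k\|}{\|w_k'\|}\le\frac{4ed}{\|w_t'\|}.$$

Assumption 2 and $\eta L\le1/K$ imply

$$\|x_{k+1}-x_{k+1}'\|\le(1+1/K)\|x_k-x_k'\|+(\rho/K)\|u_k-u_k'\|.$$

Unrolling this recursion yields $\|w_t'\|\tau_t\le Cd$.

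The matrix $A=(I+\gamma H_0)/(1+\gamma\lambda_0)$ satisfies $\|A\|=1$ and $AD_0=D_0$. Write $D_{t+1}=AD_t+r_t+Z_t$, where

$$(1+\gamma\lambda_0)\,r_t=(\|w_t\|-\|w_t'\|)E_t+\|w_t'\|(E_t-E_t'),$$

and $(1+\gamma\lambda_0)Z_t$ is the conditionally centered version of

$$(\|w_t\|-\|w_t'\|)Y_t+\|w_t'\|(Y_t-Y_t').$$

For $t<\min\{\nu,K\}$, (7) and (8) give

$$\|r_t\|\le C\alpha d/K,\qquad\|Z_t\|\le C\alpha d,\qquad\mathbb E_t\|Z_t\|^2\le C\alpha^2d^2/K.$$

Apply Lemma 2, with $Z_t$ set to zero from time $\nu$ on. With probability at least $1-1/K$,

$$\|D_t-D_0\|\le C\alpha d+d/4\le d/2\qquad\text{for all }t\le\min\{\nu,K\}.$$

On this event, (c) cannot be the first condition to fail. Conditions (a) and (b) hold for all $t<K$ unless a run exits or (9) fails for the primed run. Hence $\|D_K\|\ge d/2$ with probability at least $1-2\pi-2/K$.

**Conclusion.** If $\|w_K\|$ and $\|w_K'\|$ are both at most $1/K$ while $\|D_K\|\ge d/2$, then $d\le4/K$. This has probability at most $C/K$. Given their shared randomness, the two runs are independent and identically distributed. Jensen's inequality therefore gives

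$$\mathbb P(\|w_K\|\le1/K)^2\le\mathbb P\big(\max\{\|w_K\|,\|w_K'\|\}\le1/K\big)\le2\pi+C/K.$$

Also, $\mathbb P(\|w_0\|>nK)\le1/K$. Outside an event of probability $C(\sqrt\pi+K^{-1/2})$, (9) thus yields $\gamma\sum_{t<K}\delta_t\le1+\log(nK^2)\le C\iota$. On that event use $\delta_t\le2L$. Since $L/\sqrt K\le\Lambda/(\rho K)$, the lemma follows. ∎

**Completing the proof of Theorem 4.** Let $\Delta_t=\lambda(x_t)-u_t^\top H(x_t)u_t\in[0,2L]$. Without an exit, $\Delta_t\le\delta_t+2M\rho$. If $\|\nabla f(x_0)\|>L\rho$, then $\Delta_t\le2\|\nabla f(x_0)\|/\rho$.

Let $D=\max_{t<K}\|x_t-x_0\|$, so that $\pi\le\mathbb E[D^2\mid x_0]/\rho^2$. Lemma 4 gives, for every block,

$$\frac\rho K\sum_{t<K}\mathbb E\Delta_t\le C\Big(\frac{\iota^2\Lambda}K+L\sqrt{\mathbb ED^2}+\mathbb E\|\nabla f(x_0)\|\Big).\tag{10}$$

Let $\Theta^2$ be the block average of $\mathbb E\|\nabla f(x_t)\|^2$. Lemma 3 and Doob's inequality imply $L\sqrt{\mathbb ED^2}\le C(\Theta+\Lambda/K)$. Moreover, $\mathbb E\|\nabla f(x_0)\|\le\Theta+L\,\mathbb ED$.

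Across blocks, $\Theta$ averages to at most $\omega$, and $\Lambda/K\le C\omega$. Therefore

$$\overline\Delta\le C\iota^2\omega/\rho.\tag{11}$$

Finally, Taylor's formula, $\lambda(x_t)\ge0$ and averaging over $s_t$ give

$$\mathbb E[\varphi_t\mid x_t,u_t]\le\rho\|\nabla f(x_t)\|+\rho^2\Delta_t/2+M\rho^3/3.$$

Together with (11) and Lemma 3, this proves the theorem. Together with (10) and $D=0$, it proves (5). ∎

### A.5 Proof of Corollary 1

By convexity,

$$\langle\nabla f(x_t+\epsilon_t),x_t-y\rangle\ge f(x_t+\epsilon_t)-f(y+\epsilon_t)\ge F(x_t)-\varphi_t-F(y).$$

Insert this into the expansion of $\mathbb E\|x_{t+1}-y\|^2$ and sum over $t$ to obtain

$$\overline{F(x)}-F(y)\le\frac{\|x_0-y\|^2}{2\eta T}+\frac\eta2\overline{\|h\|^2}+\overline\varphi.$$

Lemma 3, Theorem 4 and convexity of $F$ finish the proof. ∎

### A.6 Proof of Theorem 5

Here $C$ and $O(\cdot)$ may depend on $L,M,N,\mu,g_0$.

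**Geometry of $\Gamma$.** For $p,y\in\Gamma$, Taylor's formula gives

$$\|H(p)(y-p)\|\le M\|y-p\|^2/2.\tag{12}$$

Let $v$ be a unit eigenvector of $H(p)$ with eigenvalue $\nu\ne0$, and let $y_t\in\Gamma$ be nearest to $p+tv$. By (12), $\langle v,y_t-p\rangle=o(t)$ as $t\downarrow0$. Hence

$$t-o(t)\le\mathrm{dist}(p+tv,\Gamma)\le|\nu|t/\mu+o(t),$$

which forces $|\nu|\ge\mu$. Thus the projector $\Pi_p$ onto $\ker H(p)$ satisfies

$$\|(I-\Pi_p)(y-p)\|\le M\|y-p\|^2/(2\mu).\tag{13}$$

**A Lyapunov function.** Fix a smooth, compactly supported $q$ with $q(\nu)=1/\nu$ for $\mu\le|\nu|\le L$, and define

$$P(x)=x-q(H(x))\frac{\nabla f(x)}{1+\|\nabla f(x)\|^2}.$$

Write $q(H)=\int\hat q(s)e^{isH}ds$. The $k$th derivative of $H\mapsto e^{isH}$ has norm at most $|s|^k$. The Jacobian $DP$ is therefore bounded and Lipschitz, with dimension-free constants. For $p\in\Gamma$, we have $P(p)=p$ and $DP(p)=\Pi_p$. Let

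$$V(x)=\min\Big\{3L,\ \min_{y\in\Gamma}\Big[\lambda(y)+\frac\ell2\|P(x)-y\|^2\Big]\Big\}\in[0,3L].$$

If $V(x)<3L$, take a minimizing $y$ and set $z=\ell\,DP(x)^\top(P(x)-y)$. Otherwise set $z=0$. In both cases $\|z\|\le C$, and keeping this choice fixed shows that

$$V(x+w)\le V(x)+\langle z,w\rangle+C\|w\|^2\qquad\text{for all }w.\tag{14}$$

**Its drift.** For a unit vector $u$, write $g=\|\nabla f(x)\|$, $\Delta=\lambda(x)-u^\top H(x)u$, and $m=\frac12[\nabla f(x+\rho u)+\nabla f(x-\rho u)]$. We claim

$$\langle z,m\rangle\ge\ell\,\mathcal G(x)-C(\rho^2\Delta+\rho g+g^2+\rho^3).\tag{15}$$

Fix a small constant $g_1\le\min\{1,g_0\}$. If $g>g_1$, both $|\langle z,m\rangle|$ and $\mathcal G(x)$ are at most $Cg^2$, so (15) holds.

Otherwise let $p\in\Gamma$ be nearest to $x$. Then $x-p$ and $P(x)-p$ are $O(g)$. For small $g_1$ this gives $V(x)<3L$ and $\|p-y\|\le C$. Define

$$G(p)=\lambda(p)-\min_{y'\in\Gamma}\Big[\lambda(y')+\frac\ell2\|p-y'\|^2\Big].$$

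The minimizers for $p$ and for $P(x)$ both lie within distance $C$ of $p$. It follows that

$$\lambda(p)-\lambda(y)-\frac\ell2\|p-y\|^2\ge G(p)-Cg.\tag{16}$$

We have $z=\ell\,\Pi_p(p-y)+O(g)$ and $\nabla f(x)=H(p)(x-p)+O(g^2)$. Hence $\langle z,\nabla f(x)\rangle=O(g^2)$. Expanding $u^\top H(y)u\le\lambda(y)$ around $p$ gives

$$\nabla^3f(p)[u,u,p-y]\ge\lambda(p)-\lambda(y)-\Delta-\frac N2\|p-y\|^2-Cg.$$

By (13), (16) and $\ell=N+M^2/\mu$, this yields $\nabla^3f(x)[u,u,z]\ge\ell(G(p)-\Delta)-Cg$. Since $m=\nabla f(x)+\frac{\rho^2}2\nabla^3f(x)[u,u,\cdot]+O(\rho^3)$, claim (15) follows once we show

$$\mathcal G(x)\le\rho^2G(p)/2+C(\rho g+\rho^3).\tag{17}$$

Taylor's formula gives $S(x)\le\rho^2\lambda(p)/2+C(\rho g+\rho^3)$. It thus suffices to prove, for every $w\in\mathbb R^n$,

$$S(w)+\frac{\ell\rho^2}4\|w-x\|^2\ge\frac{\rho^2}2\big(\lambda(p)-G(p)\big)-C(\rho g+\rho^3).$$

This is immediate if the left side exceeds $L\rho^2/2$. If not, then $\|w-x\|\le C$, and $S(w)\ge\rho\|\nabla f(w)\|-L\rho^2/2$ forces $\|\nabla f(w)\|\le L\rho\le g_0$. Some $y'\in\Gamma$ therefore lies within $L\rho/\mu$ of $w$. For this point,

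$$S(w)\ge\rho^2\lambda(y')/2-C\rho^3,\qquad\|w-x\|^2\ge\|y'-p\|^2-C(\rho+g).$$

The definition of $G(p)$ now gives (17).

**Summation.** Apply (14) with $w=-\eta h_t$, take expectations, use (15), and sum over $t$:

$$\ell\,\overline{\mathcal G(x)}\le\frac{3L}{\eta T}+C\Big(\rho^2\overline\Delta+\rho\,\omega+\omega^2+\rho^3+\eta\overline{\|h\|^2}\Big).$$

Lemma 3 gives $\eta\overline{\|h\|^2}\le C\omega^2$, and (11) completes the proof. ∎
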